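\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\FF}{\mathbb{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title{Graph-Time Filter Banks: Minimal Implicit\\ Realizations up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Each layer of a graph-time convolutional neural network (GTCNN) is a bank of filters in a temporal and a spatial shift operator. Its memory and communication depend on how many shifts of each kind it uses. Finding the smallest such numbers is the minimal realization problem for matrix-valued two-dimensional systems, which dates from the 1970s. We solve this problem up to an absolute constant for linear shift-invariant realizations in which feedback and implicit equations are allowed. The cost counts the shifts in these equations and excludes the work of solving them. To every rational bank and every pair of prices for the two shifts, we attach two indices that are computed by greedy linear algebra. The optimal cost is at least the larger index and at most three times their sum, whatever the filter orders and the numbers of features. This determines the whole trade-off between temporal and spatial shifts up to constant factors, and it shows that sharing shifts among banks with separate inputs saves at most a factor of six. The lower bound applies to feedforward layers too, and it gives the exact cost of computing all taps of a dilated graph-time convolution. The construction is a standard Roesser model at every base point outside a curve. Some exception is unavoidable: for an explicit bank of order $K$, requiring a Roesser model at the origin multiplies the optimal cost by a factor of order $\log K$.
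\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}\label{sec:intro}}

Product graphs turn a multivariate time series into a single graph signal~\cite{sandryhaila}. Sabbaqi and Isufi~\cite{gtcnn} used them to build graph-time convolutional neural networks (GTCNNs), whose layers are banks of polynomials in a temporal and a spatial shift. They evaluate these polynomials recursively and measure the effort by the number of shifts. They also report that the model has difficulty with long-term patterns, and they leave a cheaper implementation as future work.

This raises a question about any trained layer: \emph{how many shifts does it need?} The two shifts use different resources. A temporal shift stores one value at each node, while a spatial shift sends one value over each edge. Because the shifts commute, one bank can be wired in many ways, and one resource can be traded for the other.

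With a single shift operator, the answer is the McMillan degree~\cite{kailath}. Forney~\cite{forney} showed that it equals the smallest total degree of a polynomial basis for the input--output pairs of the system. We prove that this characterization survives for two commuting shifts, up to a factor of six. Two provisions are needed: the bank and its transpose must both be examined, and the realization may be implicit.

\subsection{Related Works}

We draw on work about spatiotemporal architectures and on work about state-space realizations.

\smallskip
\noindent\textbf{Architectures.} Long temporal dependencies have been addressed with dilated convolutions~\cite{wavenet}, autoregressive graph filters~\cite{arma,varma}, continuous filters on product graphs~\cite{citrus}, and state-space layers~\cite{ssm}. Implicit graph networks~\cite{ignn} obtain a large receptive field by solving a one-hop equation. These works propose particular parametrizations. We instead fix the input--output map and compare all of its linear realizations.

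\smallskip
\noindent\textbf{Realizations.} A graph-time filter bank has the same algebraic form as a two-dimensional transfer matrix. Its first-order descriptions are Roesser models~\cite{roesser} and their singular, or descriptor, versions~\cite{kaczorek,hecker}. General constructions appear in~\cite{kung,sontag,eising}. Minimal orders are known for special classes, including lossless matrices~\cite{kummert,knese} and scalar functions of first degree~\cite{doan}. For noncommuting variables there is a complete minimality theory~\cite{ball}, which does not exploit commutation. The work in~\cite{uniform} finds, up to a constant factor, the size of a determinantal representation that serves all scalar polynomials of a given degree. For an individual matrix, the recent work in~\cite{abreu} notes that no general algorithm for finding a minimal realization is available. We know of no published construction that is guaranteed to be within a constant factor of the minimum for every two-variable rational matrix.

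\subsection{Contribution}

We study linear shift-invariant realizations whose coefficients do not depend on the graphs. The paper makes four contributions.

\begin{enumerate}[label=C\arabic*)]
\item \emph{Lower bound:} We define an index from the finitely supported input--output pairs of a bank. Every realization costs at least this index, and at least the index of the transposed bank.
\item \emph{Matching construction:} From the two indices we build a realization, implicit in general, whose cost is within a factor of six of the optimum. This holds for every rational bank and every pair of prices.
\item \emph{GTCNN layers:} The cost of computing a set of taps is, within a factor of two, the length of a minimum spanning tree. For dilated grids we obtain the exact cost. For generic dense layers we obtain its order of growth. Feedforward recursions attain both.
\item \emph{Limit of the result:} We exhibit a bank of order $K$ with an implicit realization of cost $3K$, all of whose Roesser realizations at the origin cost at least $(K+1)\ln(K+1)$.
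\end{enumerate}

Section~\ref{sec:problem} defines the problem and Section~\ref{sec:main} states the main theorem. Section~\ref{sec:layers} applies it to GTCNN layers, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}

We first describe filter banks and their realizations. We then explain why their cost cannot be read from the filter orders.

\subsection{Filter Banks and Their Realizations}

Let $\m S$ be the shift operator of a spatial graph with $N$ nodes and edge set $\mathcal E$. Let $\m S_T$ be that of a temporal graph with $T$ nodes and edge set $\mathcal E_T$. We write $z$ for $\m S_T\otimes\m I_N$ and $w$ for $\m I_T\otimes\m S$, and we treat them as commuting variables. The linear part of a GTCNN layer with $F$ input and $G$ output features is the $G\times F$ matrix
\begin{equation}\label{eq:bank}
\m H(z,w)=\sum_{k=0}^{\bar K}\sum_{l=0}^{\tilde K}\m H_{kl}\,z^lw^k .
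\end{equation}
More generally, a \emph{bank} is any matrix $\m H\in\FF(z,w)^{G\times F}$ of rational functions. This includes the autoregressive filters of~\cite{arma,varma}. The coefficient field $\FF$ is any subfield of $\mathbb C$.

\begin{definition}\label{def:real}
A \emph{realization} of $\m H$ is an identity
\begin{equation}\label{eq:real}
\m H=\m W_{\rm o}\m L^{-1}\m W_{\rm i},\qquad
\m L=\m L_0+z\m L_1+w\m L_2,
\end{equation}
with constant matrices of any size and $\det\m L\not\equiv0$. Its \emph{order} is $(m,n)=(\rank\m L_1,\rank\m L_2)$. Given prices $\alpha,\beta>0$, its cost is $\alpha m+\beta n$. The smallest cost of a realization is denoted by $\cost(\m H)$.
\end{definition}

In the vertex domain, \eqref{eq:real} is a one-hop layer. Its hidden features $\bs\Xi$ satisfy
\begin{equation}\label{eq:vertex}
\bs\Xi\m L_0^\top+(\m S_T\otimes\m I)\bs\Xi\m L_1^\top+(\m I\otimes\m S)\bs\Xi\m L_2^\top=\m X\m W_{\rm i}^\top ,
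\end{equation}
and its output is $\bs\Xi\m W_{\rm o}^\top$. Only $m$ feature combinations are shifted in time and only $n$ in space. Every well-posed linear interconnection of shift blocks has this form, with one hidden feature per wire. Mixing features inside a node is free. The prices $\alpha=N|\mathcal E_T|$ and $\beta=T|\mathcal E|$ give the operation count used in~\cite{gtcnn}.

A realization is \emph{feedforward} if $\m L$ is lower triangular with unit diagonal. It is \emph{regular at} $(z_0,w_0)\in\FF^2$ if $\m L_*=\m L(z_0,w_0)$ is invertible. In that case, rank factorizations give $\m L=\m L_*-\m U\bs\Delta\m V$, where
\begin{equation*}
\bs\Delta=\diag\big((z-z_0)\m I_m,\,(w-w_0)\m I_n\big).
\end{equation*}
If $\m L\bs\xi=\m W_{\rm i}\m x$ and $\m s=\bs\Delta\m V\bs\xi$, then $\bs\xi=\m L_*^{-1}(\m U\m s+\m W_{\rm i}\m x)$. Hence $\m y=\m H\m x$ is described by the \emph{Roesser model}
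\begin{equation}\label{eq:roesser}
\m s=\bs\Delta(\m A\m s+\m B\m x),\qquad \m y=\m C\m s+\m D\m x
\end{equation}
with constant matrices. Conversely, \eqref{eq:roesser} with $\bs\xi=(\m s;\m x)$ is a realization of order at most $(m,n)$ that is regular at $(z_0,w_0)$. Every realization is regular at some point, and feedforward ones are regular everywhere.

\smallskip
\noindent\textbf{Well-posedness.} Equation~\eqref{eq:vertex} has a unique solution exactly when $\det\m L$ is nonzero at every pair of eigenvalues of $\m S_T$ and $\m S$. On the directed line all temporal eigenvalues are zero, which may violate this condition. For a polynomial bank on a finite window there is a simple remedy. Pad the window with $\tilde K$ zeros and close it into a cycle by an edge of weight $\epsilon$. The first $T$ outputs do not change, and the temporal eigenvalues become roots of $\epsilon$. The equation is then well posed for all but finitely many $\epsilon$, provided the spatial spectrum avoids the finitely many $\lambda$ with $\det\m L(\cdot,\lambda)\equiv0$.

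\subsection{Problem Motivation}

Consider two banks with one input and orders $\bar K=\tilde K=K$. The first returns the Kronecker shifts $z^kw^k$ for $k\le K$, and $2K$ shifts suffice. The second returns all the signals $z^lw^k$, and we shall see that it needs $K^2+2K$ shifts. The two banks have the same orders and the same McMillan degree in each variable.

The difference is visible here because the entries are monomials. In a trained layer, any such structure is mixed across features, and an optimal realization may rely on cancellations. We therefore need a quantity that is computed from $\m H$ alone and accounts for all ways of sharing shifts.

\section{Minimal Graph-Time Realizations}\label{sec:main}

This section introduces that quantity, states the main theorem, and derives two consequences.

\subsection{The Pattern Index}

\begin{definition}\label{def:index}
A \emph{pattern} of $\m H$ is a polynomial vector $\m v=(\m x;\m y)$ with $\m y=\m H\m x$. The \emph{extent} of a nonzero pattern is
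\begin{equation}
|\m v|=\max\{\alpha\deg_z\m v,\ \beta\deg_w\m v\}.
\end{equation}
A \emph{pattern basis} is a set of $F$ patterns that are linearly independent over $\FF(z,w)$. The \emph{pattern index} $\mu(\m H)$ is the minimum of $\sum_i|\m v_i|$ over all pattern bases.
\end{definition}

A pattern is an input that spans finitely many lags and hops and whose response does the same. The index measures how large such patterns must be before they describe the whole bank. Writing a pattern basis as the columns of $(\m Q;\m P)$ gives a matrix fraction $\m H=\m P\m Q^{-1}$. The fraction need not be coprime, and the basis need not generate all patterns with polynomial coefficients.

\begin{proposition}\label{prop:index}
Let $r(\theta)$ be the rank over $\FF(z,w)$ of the patterns of extent at most $\theta$. Then
\begin{equation}\label{eq:integral}
\mu(\m H)=\int_0^\infty\big(F-r(\theta)\big)\,d\theta .
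\end{equation}
The index is additive over block-diagonal banks and does not change when $\FF$ is enlarged. Suppose $\m H$ is given by numerators and a common denominator of degree at most $K$ in each variable. Then a minimizing basis can be found with a number of field operations polynomial in $F$, $G$, $K$ and $\max\{\alpha/\beta,\beta/\alpha\}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:index}.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
For every rational bank $\m H$ and all prices $\alpha,\beta>0$, the optimal cost over the realizations of Definition~\ref{def:real} satisfies
\begin{align}
\cost(\m H)&\ge\max\{\mu(\m H),\mu(\m H^\top)\},\label{eq:lower}\\
\cost(\m H)&\le3\big(\mu(\m H)+\mu(\m H^\top)\big).\label{eq:upper}
\end{align}
Moreover, there is a nonzero polynomial such that, for every $(z_0,w_0)\in\FF^2$ outside its zero set, some realization that is regular at $(z_0,w_0)$ meets the bound~\eqref{eq:upper}.
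\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The upper bound rests on the following construction, which accepts any pair of pattern bases.

\begin{theorem}\label{thm:build}
Let $(\m Q;\m P)$ be a pattern basis of $\m H$ whose column degrees in $z$ and in $w$ sum to $a$ and $b$, respectively. Let $(\m Q';\m P')$ be a pattern basis of $\m H^\top$ with corresponding sums $a'$ and $b'$. At every point of $\FF^2$ where $\det\m Q\det\m Q'\neq0$, the bank has a regular realization of order at most
\begin{equation}\label{eq:order}
\big(2a+2a',\ b+b'\big).
\end{equation}
If $\det\m Q(0,w)\det\m Q'(0,w)$ is a nonzero constant, then in the realization at the origin the spatial diagonal block of $\m A$ in~\eqref{eq:roesser} is nilpotent.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:build}.
\end{proof}

In the nilpotent case, the realization is a streaming recursion that finishes each time step after finitely many exchanges. Three observations help in reading Theorem~\ref{thm:main}.
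\begin{enumerate}
\item The two bounds differ by a factor of at most six. This factor does not depend on the orders, the numbers of features or the prices.
\item The constant in~\eqref{eq:lower} is best possible. Equality holds for the dilated banks of Proposition~\ref{prop:taps}.
\item Both indices are needed. With unit prices, the bank of all shifts up to order $K$ has $\mu(\m H)=K$ and $\mu(\m H^\top)=K^2+2K$. With one shift operator, the two indices coincide.
\end{enumerate}

The result is specific to a product of two graphs. A scalar polynomial of degree $K$ in each of three variables has both indices at most $K$. A realization of total order $s$ is described by $\mathcal O(s^2)$ parameters, so a generic such polynomial needs $s=\Omega(K^{3/2})$; see also~\cite{uniform}.

\subsection{Properties}

\noindent\textbf{Trade-off between the two shifts.} Varying the prices recovers the set of achievable orders up to constant factors.

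\begin{corollary}\label{cor:region}
Fix integers $m,n\ge1$, and let $\bar\mu$ be the larger of the two indices for the prices $(1/m,1/n)$. If $\bar\mu>2$, no realization has order at most $(m,n)$. If $\bar\mu\le2$, there is a realization of order at most $(8m,4n)$ and another of order at most $(4m,8n)$.
\end{corollary}
\begin{proof}
A realization of order at most $(m,n)$ costs at most two, so~\eqref{eq:lower} gives the first claim. If $\bar\mu\le2$, minimizing bases have $a,a'\le2m$ and $b,b'\le2n$. Apply Theorem~\ref{thm:build}, and apply it again with $z$ and $w$ exchanged.
\end{proof}

\noindent\textbf{Sharing and coefficient fields.} One might hope to save shifts by coding across unrelated banks, or across the examples in a batch. One might also try complex coefficients. Each saves at most a constant factor.

\begin{corollary}\label{cor:share}
For any banks $\m H_1,\dots,\m H_R$,
\begin{equation}
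\cost\big(\diag(\m H_1,\dots,\m H_R)\big)\ge\frac16\sum_{j=1}^R\cost(\m H_j).
\end{equation}
This remains true if the left side is computed over $\mathbb C$ and the right side over $\FF$.
\end{corollary}
\begin{proof}
By~\eqref{eq:lower} and Proposition~\ref{prop:index}, the left side is at least $\frac12\sum_j(\mu(\m H_j)+\mu(\m H_j^\top))$ over either field. Now use~\eqref{eq: upper}.
\end{proof}

\section{Complexity Analysis of GTCNN Layers}\label{sec:layers}

We now evaluate the cost of sparse and dense layers. We then examine what happens when regularity at the origin is imposed.

\smallskip
\noindent\textbf{Sparse and dilated taps.} Let $\mathcal P$ be a finite set of nonzero pairs $(l,k)$ of nonnegative integers. Let $\m H_{\mathcal P}$ be the column with entries $z^lw^k$, $(l,k)\in\mathcal P$. Define the distance between two pairs as $\max\{\alpha|l-l'|,\beta|k-k'|\}$.

\begin{proposition}\label{prop:taps}
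Let $\tau$ be the length of a minimum spanning tree of $\mathcal P\cup\{(0,0)\}$. Then $\mu(\m H_{\mathcal P}^\top)=\tau$ and
\begin{equation}
\tau\le\cost(\m H_{\mathcal P})\le2\tau .
\end{equation}
Suppose $\mathcal P\cup\{(0,0)\}=\{(ip,jq):0\le i\le I,\ 0\le j\le J\}$, where the positive integer dilations satisfy $\alpha p\le\beta q$. Then
\begin{equation}\label{eq:grid}
\cost(\m H_{\mathcal P})=\alpha pI(J+1)+\beta qJ,
\end{equation}
and a feedforward realization attains this value.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:taps}.
\end{proof}

The pattern index is thus an algebraic extension of spanning-tree length. Formula~\eqref{eq:grid} also clarifies the recursion in~\cite[Sec.~3.3]{gtcnn}, where forming all shifted signals is assigned a cost of order $\alpha\tilde K+\beta\bar K$. That cost is achievable for the output of a single filter, by Horner's rule. When $\alpha\le\beta$, producing every shifted signal costs exactly $\alpha\tilde K(\bar K+1)+\beta\bar K$.

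\smallskip
\noindent\textbf{Dense layers.} For generic coefficients, the cost depends on the geometric mean of the two widths.

\begin{proposition}\label{prop:dense}
Let $\alpha=\beta=1$, $\bar K=\tilde K=K$ and $F\le G\le FK^2$. Every bank~\eqref{eq:bank} has a feedforward realization of cost at most $4K\sqrt{FG}$. Outside a proper algebraic set of coefficients, every realization costs at least $K\sqrt{FG}/4$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:dense}.
\end{proof}

For generic banks, a parameter count also gives this order of growth. Theorem~\ref{thm:main} additionally decides, up to a constant factor, whether a given bank is one of the cheaper exceptions.

\smallskip
\noindent\textbf{Regularity at the origin.} A Roesser model at the origin never divides by a shift. If the origin lies on the exceptional curve of Theorem~\ref{thm:main}, this requirement can be expensive.

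\begin{theorem}\label{thm:origin}
Let $\m H_K=(w^K,zw^{K-1},\dots,z^K)^\top$ with $K\ge1$, and let $\alpha=\beta=1$. Then $\cost(\m H_K)\le3K$. Every realization of $\m H_K$ that is regular at the origin satisfies
\begin{equation}\label{eq:origin}
m+n\ge(K+1)\sum_{j=1}^K\frac1j .
\end{equation}
There is a feedforward realization of cost at most $(K+1)\lceil\log_2(K+1)\rceil$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:origin}.
\end{proof}

Hence the exceptional set in Theorem~\ref{thm:main} cannot be removed, even for polynomial banks and a larger constant. In one variable, a minimal realization is regular wherever the transfer matrix has no pole, so no such effect occurs.

\smallskip
\noindent\textbf{Comparison with alternative bounds.} We use unit prices in the following comparisons.

\smallskip
\emph{McMillan degrees and output counts:} Freezing one variable bounds $m$ and $n$ from below by the McMillan degrees in $z$ and $w$. These bounds are attained together for lossless matrices~\cite{kummert,knese}. Another lower bound is the number of linearly independent entries in a column of $\m H-\m H(0,0)$; see~\cite[Lemma~4.1]{abreu}. For the grid~\eqref{eq:grid} with $I=J=p=q=g$, both bounds have order $g^2$. The pattern index gives the exact cost $g^3+2g^2$.

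\smallskip
\emph{Direct forms:} The standard realization of~\eqref{eq:bank} attaches a temporal chain to each input and a spatial chain to each output, or the reverse. For the $K$ Kronecker shifts it uses $K^2+K$ shifts, although $2K$ suffice. The construction in Theorem~\ref{thm:main} never exceeds the optimum by more than a factor of six.

\smallskip
\emph{Noncommutative reduction:} The theory in~\cite{ball} minimizes the order among realizations with the same power series in noncommuting variables. It therefore keeps the order in which the initial realization applies the shifts. Theorem~\ref{thm:main} compares all such orderings at once.

\section{Conclusion}\label{sec:conc}

We determined, within a factor of six, the weighted number of shifts needed to realize any rational graph-time filter bank when implicit linear equations are allowed. The answer is given by the shortest bases of finitely supported input--output patterns of the bank and of its transpose. It extends Forney's characterization of the state dimension to two commuting shifts, and it provides a computable lower bound for every trained GTCNN layer.

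The upper bound concerns the size of a realization. It does not control the conditioning of its equations or the work needed to solve them. We also leave open a constant-factor formula for feedforward realizations and for Roesser models at an exceptional base point. Theorem~\ref{thm:origin} shows that such a formula must involve more than the two indices.

\appendices

\section{Proof of Proposition~\ref{prop:index}}\label{app:index}

In any pattern basis, at least $F-r(\theta)$ vectors have extent larger than $\theta$. Integrating over $\theta$ shows that the total extent is at least the right side of~\eqref{eq:integral}. Now choose a basis greedily, always adding a pattern of least extent that is independent of the previous ones. Exactly $r(\theta)$ of its vectors have extent at most $\theta$, so it attains equality.

Write $\m H=\m N/d$ with $\m N$ and $d$ polynomial. The patterns of extent at most $\theta$ are the solutions of $d\,\m y=\m N\m x$ with bounded degrees. This is a finite linear system over $\FF$. Its solution space keeps the same basis over a larger field, and it splits into a direct sum when $\m H$ is block diagonal. Thus $r(\theta)$, and hence $\mu$, is field invariant and additive.

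Let $\gamma=\max\{\alpha/\beta,\beta/\alpha\}$. The columns of $(d\,\m I;\m N)$ show that $r(\theta)=F$ for $\theta\ge K\max\{\alpha,\beta\}$. The greedy procedure therefore visits $\mathcal O(K\gamma+1)$ thresholds, each with at most $(F+G)(K\gamma+1)^2$ unknowns. The minors needed to test independence have degree at most $FK\gamma$ in each variable. Independence can thus be tested by computing ranks on a square grid with $\lfloor FK\gamma\rfloor+1$ points per side. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The lower bound follows from a degree bound for a whole kernel basis. It plays the role that the Bombieri--Vaaler form of Siegel's lemma~\cite{bombieri} plays over the integers. Inequality~\eqref{eq:key} was suggested by the pairings of Eisenbud and Schreyer~\cite{es}, but its proof uses only interpolation.

\begin{lemma}\label{lem:kernel}
Let $\m R(z,w)$ be an $s\times(s+F)$ polynomial matrix of rank $s$. Suppose each row depends on at most one of the two variables, and row $j$ has degree at most $e_j$. Then the kernel of $\m R$ over $\FF(z,w)$ has a polynomial basis $\m v_1,\dots,\m v_F$ with
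\begin{equation}
\sum_{i=1}^F\max\{\deg_z\m v_i,\deg_w\m v_i\}\le\sum_{j=1}^se_j .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal K_k$ be the $\FF$-space of polynomial kernel vectors of degree at most $k$ in each variable. Let $\kappa_k$ be its dimension over $\FF$ and $r_k$ its rank over $\FF(z,w)$. We claim that, for $k\ge1$,
\begin{equation}\label{eq:key}
\frac{\kappa_k}{k+1}\le\frac{\kappa_{k-1}}{k}+r_k .
\end{equation}

Fix distinct $c_0,\dots,c_k\in\FF$. Let $\mathcal T$ be the space of tuples $(\m u_0,\dots,\m u_k)\in\mathcal K_k^{k+1}$ such that
\begin{equation}\label{eq:match}
\m u_i(c_i,c_j)=\m u_j(c_i,c_j)
\end{equation}
for all $k(k+1)$ ordered pairs $i\ne j$. At any point, the values of the vectors in $\mathcal K_k$ span a space of dimension at most $r_k$, because all larger minors vanish identically. Each ordered pair thus imposes at most $r_k$ linear conditions, and
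\begin{equation}\label{eq:Tlow}
\dim\mathcal T\ge(k+1)\kappa_k-k(k+1)r_k .
\end{equation}

Given a tuple in $\mathcal T$, let $\m u$ be the unique polynomial vector of degree at most $k$ in each variable with $\m u(c_i,c_j)=\m u_i(c_i,c_j)$ for all $i,j$. By univariate interpolation, $\m u=\m u_i$ on the line $z=c_i$. By~\eqref{eq:match}, also $\m u=\m u_i$ on the line $w=c_i$.

Let $\m f$ be a row of $\m R$ that does not depend on $z$. Then $\m f\m u$ has degree at most $k$ in $z$ and vanishes on the $k+1$ lines $z=c_i$, so it is zero. The lines $w=c_i$ handle the other rows in the same way. Hence $\m u\in\mathcal K_k$, and
\begin{equation*}
\m u_i=\m u+(z-c_i)(w-c_i)\,\m g_i,\qquad \m g_i\in\mathcal K_{k-1}.
\end{equation*}
The linear map sending the tuple to $(\m u,\m g_0,\dots,\m g_k)$ is injective. Therefore $\dim\mathcal T\le\kappa_k+(k+1)\kappa_{k-1}$. Together with~\eqref{eq:Tlow}, this proves~\eqref{eq:key}.

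Since $\kappa_0=r_0$, summing~\eqref{eq:key} gives $\kappa_k/(k+1)\le\sum_{j=0}^kr_j$. On the other hand, $\mathcal K_k$ is defined by $\sum_j(k+1+e_j)(k+1)$ linear equations in $(s+F)(k+1)^2$ unknowns. Thus $\kappa_k/(k+1)\ge F(k+1)-\sum_je_j$. Combining the two estimates yields
\begin{equation*}
\sum_{j=0}^k(F-r_j)\le\sum_{j=1}^se_j\qquad\text{for all }k .
\end{equation*}
As in Appendix~\ref{app:index}, a greedy basis has total degree $\sum_{j\ge0}(F-r_j)$, which completes the proof.
\end{proof}

\noindent\textbf{Lower bound.} First let $\alpha,\beta$ be positive integers. Put a realization of order $(m,n)$ in the form~\eqref{eq:roesser}, and set
\begin{equation*}
\m R=\begin{bmatrix}\m I-\bs\Delta\m A&-\bs\Delta\m B\end{bmatrix}.
\end{equation*}
This matrix has full row rank, since it equals $[\m I\ \m 0]$ at the base point. Its first $m$ rows depend only on $z$ and its last $n$ rows only on $w$. Lemma~\ref{lem:kernel}, applied to $\m R(z^\alpha,w^\beta)$, gives a kernel basis $\m v_1,\dots,\m v_F$ whose degrees sum to at most $\alpha m+\beta n$. Decompose
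\begin{equation*}
\m v_i=\sum_{p=0}^{\alpha-1}\sum_{q=0}^{\beta-1}z^pw^q\,\m v_{ipq}(z^\alpha,w^\beta).
\end{equation*}
Comparing exponents modulo $(\alpha,\beta)$ shows that $\m R\m v_{ipq}=\m 0$. Each nonzero component satisfies
\begin{equation*}
|\m v_{ipq}|\le\max\{\deg_z\m v_i,\deg_w\m v_i\}.
\end{equation*}
Expand a nonzero maximal minor of $[\m v_1\cdots\m v_F]$ by multilinearity. Some term is nonzero, so we can select one component of each $\m v_i$ and obtain a basis of $\ker\m R$.

The constant map $(\m s;\m x)\mapsto(\m x;\m C\m s+\m D\m x)$ sends this basis to patterns without increasing degrees. It is injective on $\ker\m R$, because $\m x$ determines $\m s$. Hence $\mu(\m H)\le\alpha m+\beta n$.

Rational prices follow by scaling. Real prices follow by rational approximation from above, since $\mu$ is nondecreasing in each price. Transposing~\eqref{eq:real} preserves the order, which gives the same bound for $\mu(\m H^\top)$.

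\smallskip
\noindent\textbf{Upper bound.} Take minimizing pattern bases of $\m H$ and $\m H^\top$. They satisfy $\alpha a,\beta b\le\mu(\m H)$ and $\alpha a',\beta b'\le\mu(\m H^\top)$. The matrices $\m Q$ and $\m Q'$ are nonsingular, because a pattern is determined by its input. Theorem~\ref{thm:build} now gives~\eqref{eq:upper} at every point outside the zero set of $\det\m Q\det\m Q'$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:build}}\label{app:build}

We follow the two-level scheme of~\cite{eising,sontag}: first realize $\m H$ in $w$ with coefficients in $\FF(z)$, and then realize those coefficients in $z$. The new part is a change of state coordinates that makes the second level small. Translations preserve degrees, so we may assume that the given point is the origin.

For a rational matrix $\m X(z)$ and $c\in\mathbb C\cup\{\infty\}$, let $\delta_c(\m X)$ be the largest order of a pole at $c$ among its minors, or zero if there is no pole. The McMillan degree is $\delta(\m X)=\sum_c\delta_c(\m X)$. We use the following standard facts~\cite{kailath,bgk}.
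\begin{enumerate}[label=(M\arabic*),leftmargin=*]
\item Both $\delta_c(\m X+\m Y)$ and $\delta_c(\m X\m Y)$ are at most $\delta_c(\m X)+\delta_c(\m Y)$.
\item If the entries of $\m X$ have at most simple poles at $c$, then $\delta_c(\m X)$ is the rank of the residue.
\item If $\m X$ is nonsingular and has no pole at $c$, then $\delta_c(\m X^{-1})$ is the order of vanishing of $\det\m X$ at $c$.
\item If $\m X$ has no pole at $0$, then $\m X=\hat{\m D}+z\hat{\m C}(\m I-z\hat{\m A})^{-1}\hat{\m B}$ with constant matrices over $\FF$ and $\hat{\m A}$ of size $\delta(\m X)$.
\end{enumerate}
A square matrix is a \emph{unit at} $c$ if neither it nor its inverse has a pole there. By (M1), multiplying by a unit preserves $\delta_c$.

A \emph{system} for $\m H$ is a matrix $\bs\Sigma=\left[\begin{smallmatrix}\m A&\m B\\\m C&\m D\end{smallmatrix}\right]$ over $\FF(z)$ with
\begin{equation*}
\m H=\m D+w\m C(\m I-w\m A)^{-1}\m B .
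\end{equation*}
For nonsingular $\m M(z)$, the matrix
\begin{equation*}
\bs\Sigma[\m M]=\diag(\m M,\m I)\,\bs\Sigma\,\diag(\m M^{-1},\m I)
\end{equation*}
is again a system for $\m H$.

\smallskip
\noindent\textbf{Step 1: a system from a pattern basis.} Let column $i$ of $(\m Q;\m P)$ have degrees $(a_i,b_i)$. Let $\bs\Lambda(w)$ be the $b\times F$ block-diagonal matrix with column blocks $(1,w,\dots,w^{b_i-1})^\top$; a block has no rows if $b_i=0$. Then $\bs\Lambda=\m J_0+w\m J\bs\Lambda$, where $\m J_0=\bs\Lambda(0)$ and $\m J$ shifts down inside each block. Write
\begin{equation*}
\m Q=\m Q_0+w\m Q_1\bs\Lambda,\qquad \m P=\m P_0+w\m P_1\bs\Lambda,
\end{equation*}
with $\m Q_0,\m Q_1,\m P_0,\m P_1$ polynomial in $z$. By assumption, $\det\m Q_0(0)\ne0$.

Put $\bs\eta=\m Q^{-1}\m x$ and $\m s=w\bs\Lambda\bs\eta$. Then $\bs\eta=\m Q_0^{-1}(\m x-\m Q_1\m s)$, $\m s=w(\m J\m s+\m J_0\bs\eta)$ and $\m y=\m P_1\m s+\m P_0\bs\eta$. Hence
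\begin{equation}\label{eq:controller}
\bs\Sigma=\begin{bmatrix}\m J&\m 0\\\m P_1&\m 0\end{bmatrix}
+\begin{bmatrix}\m J_0\\\m P_0\end{bmatrix}\m Q_0^{-1}\begin{bmatrix}-\m Q_1&\m I\end{bmatrix}
\end{equation}
is a system for $\m H$. From now on, $\m A,\m B,\m C,\m D$ denote its blocks. The pair $(\m A,\m B)$ is controllable over $\FF(z)$, since it arises from $(\m J,\m J_0)$ by feedback and a change of inputs.

Let $\m Z=\diag(z^{a_i}\m I_{b_i})$ and $\m Z_0=\diag(z^{a_i})$. We have $\m Z\m J=\m J\m Z$ and $\m Z\m J_0=\m J_0\m Z_0$. Therefore $\bs\Sigma[\m Z]$ is given by~\eqref{eq:controller} with $\m Q_0,\m P_0$ multiplied on the right by $\m Z_0^{-1}$, and $\m Q_1,\m P_1$ by $\m Z^{-1}$. These four products have no pole at infinity. By (M1) and (M3), $\delta_\infty(\bs\Sigma[\m Z])\le a-\deg\det\m Q_0$. Likewise, the finite poles of $\bs\Sigma$ contribute at most $\deg\det\m Q_0$. Thus
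\begin{equation}\label{eq:budget}
\delta_\infty(\bs\Sigma[\m Z])+\sum_{c\in\mathbb C}\delta_c(\bs\Sigma)\le a .
\end{equation}

\smallskip
\noindent\textbf{Step 2: a change of coordinates.} Bound~\eqref{eq:budget} uses different coordinates at infinity and at finite points. We seek one polynomial matrix that behaves like $\m Z$ at infinity and creates few poles in $\m A$. The next lemma uses rational Krylov vectors~\cite{ruhe}.

\begin{lemma}\label{lem:complement}
Let a constant square matrix $\m A_*$ act on row vectors. Let $\mathcal H$ be a subspace of an $\m A_*$-invariant space that is generated, under $\m A_*$, by at most $\rho$ rows. Then $\mathcal H$ has a complement $\mathcal X$ in the full row space with $\dim(\mathcal X+\mathcal X\m A_*)\le\dim\mathcal X+\rho$.
\end{lemma}
\begin{proof}
Call the invariant space $\mathcal M$. Every matrix is similar to its transpose, so the dual of $\mathcal M$ is also generated by $\rho$ functionals. Extend them to columns $\m o_1,\dots,\m o_\rho$. No nonzero $\m h\in\mathcal M$ satisfies $\m h\m A_*^k\m o_j=0$ for all $k,j$. So, for each nonzero $\m h\in\mathcal H$, some function $\m h(\sigma\m I-\m A_*)^{-1}\m o_j$ is not identically zero, and it is nonzero at some $\sigma\in\FF$ that is not an eigenvalue.

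We can therefore choose $\dim\mathcal H$ columns of the form $\m g=(\sigma\m I-\m A_*)^{-1}\m o_j$ that restrict to a basis of the dual of $\mathcal H$. Their common annihilator $\mathcal X$ is a complement of $\mathcal H$. Since $\m A_*\m g=\sigma\m g-\m o_j$, every row of $\mathcal X$ that annihilates all the $\m o_j$ is mapped into $\mathcal X$. Such rows have codimension at most $\rho$ in $\mathcal X$.
\end{proof}

Let $\ell=\max_ia_i$ and $\rho_t=\#\{i:a_i\ge t\}$, so that $\sum_{t=1}^\ell\rho_t=a$.

\begin{lemma}\label{lem:change}
Let $c_1,\dots,c_\ell\in\FF$ be distinct points at which $\det\m Q_0\neq0$. There is a polynomial matrix $\m M(z)$ such that $\m M\m Z^{-1}$ is a unit at infinity, $\det\m M$ has no zeros outside $\{c_t\}$, and $\delta_{c_t}(\m M\m A\m M^{-1})\le\rho_t$ for each $t$.
\end{lemma}
\begin{proof}
Let $\m e_{ik}$, $0\le k<b_i$, be the coordinate rows of block $i$. Let $\mathcal H_t$ be the span of the blocks with $a_i\ge t$. By~\eqref{eq:controller}, $\m e_{ik}\m A=\m e_{i,k-1}$ for $k\ge1$. Thus $\mathcal H_t$ lies in an $\m A(c_t)$-invariant space generated by at most $\rho_t$ rows. Let $\mathcal X_t$ be the complement given by Lemma~\ref{lem:complement}.

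Let $\mathcal W$ be the space of polynomial rows whose $i$th block has degree less than $a_i$. Its dimension is $\sum_ia_ib_i=\sum_t\dim\mathcal H_t$. We claim that
\begin{equation*}
\mathcal W\to\bigoplus_{t=1}^\ell\FF^{1\times b}/\mathcal X_t,\qquad \m f\mapsto(\m f(c_t))_t
\end{equation*}
is bijective. The dimensions agree, so it suffices to show that a row $\m f$ in the kernel is zero. Suppose inductively that $\m f$ vanishes at $c_1,\dots,c_{t-1}$. Its blocks with $a_i<t$ then vanish identically. Hence $\m f(c_t)\in\mathcal H_t\cap\mathcal X_t=\{\m 0\}$. So $\m f$ vanishes at all $\ell$ points, which forces $\m f=\m 0$.

By the claim, we can add an element of $\mathcal W$ to each row of $\m Z$ to obtain a matrix $\m M$ such that all rows of $\m M(c_t)$ lie in $\mathcal X_t$, for every $t$. Then $\m M\m Z^{-1}\to\m I$ at infinity, so $\det\m M$ has degree $\sum_t\dim\mathcal H_t$. It vanishes at $c_t$ to order at least $\dim\mathcal H_t$. These orders are therefore exact, and there are no other zeros.

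Fix $t$. Let $\bs\Pi$ project rows onto $\mathcal H_t$ along $\mathcal X_t$, and put $\m E=\m I-\bs\Pi+(z-c_t)\bs\Pi$. Since $\m M(c_t)\bs\Pi=\m 0$, the matrix $\m M\m E^{-1}$ is polynomial. Its determinant does not vanish at $c_t$, so it is a unit there. It remains to bound $\delta_{c_t}(\m E\m A\m E^{-1})$. This matrix has at most a simple pole at $c_t$, with residue $(\m I-\bs\Pi)\m A(c_t)\bs\Pi$. The residue has rank at most $\rho_t$ by the choice of $\mathcal X_t$, and (M2) applies.
\end{proof}

\noindent\textbf{Step 3: using the second basis.} The output block $\m C\m M^{-1}$ may still have many poles. The basis of $\m H^\top$ lets us remove them.

Apply Steps 1 and 2 to $\m H^\top$, with points $c'_t$, and transpose the results. We obtain a system $\bs\Sigma'$ for $\m H$ with $b'$ states, whose pair $(\m A',\m C')$ is observable. We also obtain a diagonal matrix $\m Z'$ and a polynomial matrix $\m M'$ such that
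\begin{gather}
\delta_\infty(\bs\Sigma'[\m Z'^{-1}])+\sum_{c\in\mathbb C}\delta_c(\bs\Sigma')\le a',\label{eq:budget2}\\
\sum_t\delta_{c'_t}(\m M'^{-1}\m A'\m M')\le a'.\label{eq:budget3}
\end{gather}
Here $\m M'^{-1}\m Z'$ is a unit at infinity, and $\det\m M'$ has no zeros outside $\{c'_t\}$.

Both systems describe $\m H$, so $\m C\m A^k\m B=\m C'\m A'^k\m B'$ for all $k\ge0$. Define a linear map over $\FF(z)$ by
\begin{equation*}
\bs\Phi\Big(\sum_k\m A^k\m B\m u_k\Big)=\sum_k\m A'^k\m B'\m u_k .
\end{equation*}
It is well defined by observability and defined everywhere by controllability. It satisfies
\begin{equation}\label{eq:phi}
\bs\Phi\m A=\m A'\bs\Phi,\qquad \m C=\m C'\bs\Phi .
\end{equation}
The matrix $\bs\Phi$ does not depend on the points $c_t,c'_t$. We may thus choose all these points distinct, nonzero, and away from the poles of $\bs\Phi$ and the zeros of $\det\m Q(z,0)\det\m Q'(z,0)$.

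Let $\bs\Omega$ be the sum of the principal parts of $\m M'^{-1}\bs\Phi\m M^{-1}$ at $c_1,\dots,c_\ell$. It has no other poles, even at infinity. Define
\begin{equation*}
\bs\Sigma_0=\begin{bmatrix}\m A&\m 0&\m B\\\m 0&\m A'&\m 0\\\m C&\m C'&\m D\end{bmatrix},\quad
\bs\Theta=\begin{bmatrix}\m I&\m 0\\\bs\Omega&\m I\end{bmatrix}\begin{bmatrix}\m M&\m 0\\\m 0&\m M'^{-1}\end{bmatrix}.
\end{equation*}
The second state block of $\bs\Sigma_0$ receives no input, so $\bs\Sigma_0$ is a system for $\m H$ with $b+b'$ states. So is $\bs\Sigma_1=\bs\Sigma_0[\bs\Theta]$. We bound the local degrees of $\bs\Sigma_1$ in three cases.

\emph{At $c_t$.} We have
\begin{equation*}
\bs\Theta=\begin{bmatrix}\m I&\m 0\\\bs\Omega-\m M'^{-1}\bs\Phi\m M^{-1}&\m M'^{-1}\end{bmatrix}
\begin{bmatrix}\m M&\m 0\\\bs\Phi&\m I\end{bmatrix},
\end{equation*}
and the first factor is a unit at $c_t$. By~\eqref{eq:phi}, the second factor transforms $\bs\Sigma_0$ into
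\begin{equation*}
\begin{bmatrix}\m M\m A\m M^{-1}&\m 0&\m M\m B\\\m 0&\m A'&\bs\Phi\m B\\\m 0&\m C'&\m D\end{bmatrix}.
\end{equation*}
Only the first block can have a pole at $c_t$. By Lemma~\ref{lem:change}, these points contribute at most $a$ in total.

\emph{At $c'_t$.} Here $\bs\Theta$ is a unit times $\diag(\m I,\m M'^{-1})$. The latter replaces $\m A'$ by $\m M'^{-1}\m A'\m M'$ and $\m C'$ by $\m C'\m M'$, and it leaves the other blocks unchanged. Only $\m M'^{-1}\m A'\m M'$ can have a pole at $c'_t$. By~\eqref{eq:budget3}, these points contribute at most $a'$.

\emph{Elsewhere.} The matrix $\bs\Theta$ is a unit at all other finite points. At infinity it is a unit times $\diag(\m Z,\m Z'^{-1})$. After padding with zeros, $\bs\Sigma_0$ is the sum of $\bs\Sigma$ and a submatrix of $\bs\Sigma'$. The same decomposition holds at infinity with $\bs\Sigma[\m Z]$ and $\bs\Sigma'[\m Z'^{-1}]$. By (M1), \eqref{eq:budget} and~\eqref{eq:budget2}, these points contribute at most $a+a'$.

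Therefore $\delta(\bs\Sigma_1)\le2a+2a'$, and $\bs\Sigma_1$ has no pole at $z=0$.

\smallskip
\noindent\textbf{Step 4: the second level.} Apply (M4) to $\bs\Sigma_1$, and consider
\begin{equation*}
\begin{bmatrix}\m r^+\\\m s^+\\\m y\end{bmatrix}
=\begin{bmatrix}\hat{\m A}&\hat{\m B}\\\hat{\m C}&\hat{\m D}\end{bmatrix}
\begin{bmatrix}\m r\\\m s\\\m x\end{bmatrix},\qquad \m r=z\m r^+,\quad \m s=w\m s^+ .
\end{equation*}
Eliminating $\m r$ gives $(\m s^+;\m y)=\bs\Sigma_1(\m s;\m x)$, and eliminating $\m s$ gives $\m y=\m H\m x$. This is a Roesser model at the origin with order at most~\eqref{eq:order}.

Its spatial diagonal block is similar to $\diag(\m A(0),\m A'(0))$. Since $\bs\Lambda=(\m I-w\m J)^{-1}\m J_0$ and $\m J$ is nilpotent,
\begin{equation*}
\det(\m I-w\m A)=\det(\m I+w\m Q_0^{-1}\m Q_1\bs\Lambda)=\frac{\det\m Q}{\det\m Q_0},
\end{equation*}
and the same identity holds for $\m A'$ and $\m Q'$. Under the last hypothesis of the theorem, both determinants equal one at $z=0$. The block is then nilpotent. \hfill$\square$

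\section{Proof of Proposition~\ref{prop:taps}}\label{app:taps}

Write $\zeta^u=z^lw^k$ for $u=(l,k)$. After a sign change of the output, a pattern of $\m H_{\mathcal P}^\top$ is a family of polynomials $(x_u)$, indexed by $\mathcal P\cup\{(0,0)\}$, with $\sum_ux_u\zeta^u=0$. Join two points when their distance is at most $\theta$, and let $\nu(\theta)$ be the number of connected components.

In a pattern of extent at most $\theta$, the terms $x_u\zeta^u$ and $x_v\zeta^v$ can share a monomial only if $u$ and $v$ are joined. The sum therefore vanishes on each component, which gives $r(\theta)\le|\mathcal P|+1-\nu(\theta)$.

Conversely, let $u\vee v$ be the coordinatewise maximum. An edge $uv$ gives the pattern $x_u=\zeta^{(u\vee v)-u}$, $x_v=-\zeta^{(u\vee v)-v}$, whose extent is the length of the edge. The edges of a spanning forest give independent patterns, so equality holds. By~\eqref{eq:integral} and Kruskal's algorithm,
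\begin{equation*}
\mu(\m H_{\mathcal P}^\top)=\int_0^\infty(\nu(\theta)-1)\,d\theta=\tau .
\end{equation*}
Theorem~\ref{thm:main} now gives $\cost(\m H_{\mathcal P})\ge\tau$.

For the upper bound, subdivide each edge of a minimum spanning tree along a shortest lattice path. Give each vertex of the subdivided tree its own hidden signal, and set the signal at the root $(0,0)$ equal to the input. A horizontal step contributes the equation $\xi_{\rm right}=z\xi_{\rm left}$, and a vertical step contributes $\xi_{\rm up}=w\xi_{\rm down}$. Over $\FF(z,w)$ these equations have the unique solution $\xi_u=\zeta^ux$. A tree edge costs $\alpha|l-l'|+\beta|k-k'|$, which is at most twice its length.

For the grid, Kruskal's algorithm can take all $I(J+1)$ horizontal edges of length $\alpha p$, followed by the $J$ vertical edges of length $\beta q$ on the axis $l=0$. Each of these edges costs exactly its length. All steps point away from the root, so the realization is feedforward. This proves~\eqref{eq:grid}. \hfill$\square$

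\section{Proof of Proposition~\ref{prop:dense}}\label{app:dense}

The upper bound uses the splitting of Paterson and Stockmeyer~\cite{ps}. Let $c=\lceil K\sqrt{F/G}\,\rceil$ and write
\begin{equation*}
\m H=\sum_{p=0}^{c-1}w^p\,\m H^{(p)}(z,w^c).
\end{equation*}
Computing all signals $z^lw^{cj}\m x$ with $l\le K$ and $cj\le K$ takes at most $FK$ spatial shifts and $FK(K/c+1)$ temporal shifts. Mixing features then gives each $\m H^{(p)}(z,w^c)\m x$. Horner's rule combines them with $G(c-1)$ further spatial shifts. The total is at most $2FK+2K\sqrt{FG}\le4K\sqrt{FG}$.

For the lower bound, let $g=\lceil\sqrt{G/F}\,\rceil\le K$ and $d=\lfloor K/g\rfloor$. Choose a bank whose outputs are $G$ distinct signals among $z^{id}w^{jd}x_f$, with $1\le i,j\le g$ and $1\le f\le F$. By the argument of Appendix~\ref{app:taps}, its transpose has no nonzero pattern of extent less than $d$.

The absence of such patterns means that a certain matrix, with entries affine in the coefficients of the bank, has full column rank. It therefore holds outside a proper algebraic set. For all banks outside that set,
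\begin{equation*}
\cost(\m H)\ge\mu(\m H^\top)\ge Gd\ge\frac{GK}{2g}\ge\frac{K\sqrt{FG}}4 .
\end{equation*}
\hfill$\square$

\section{Proof of Theorem~\ref{thm:origin}}\label{app:origin}

The antidiagonal point set is known to separate monotone rectilinear trees from unrestricted ones~\cite{rao}. Here we must also allow cancellations and feedback. We do so with a telescoping argument of the kind used in multilevel diversity coding~\cite{yeung}.

\smallskip
\noindent\textbf{Upper bounds.} Apply the lattice construction of Appendix~\ref{app:taps} to the path that climbs to $(0,K)$ and then descends the antidiagonal as a staircase. It has $3K$ steps.

For a feedforward realization, split the outputs into $w^{K-p}\m H_p$ and $z^{p+1}\m H_{K-p-1}$, where $p=\lfloor K/2\rfloor$ and $\m H_0=1$. The two prefactors cost $K+1$ in total. Recursing gives at most $\lceil\log_2(K+1)\rceil$ levels, each of cost at most $K+1$.

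\smallskip
\noindent\textbf{Lower bound.} Take a Roesser model~\eqref{eq:roesser} at the origin. The homogeneous part of its transfer matrix of degree $i+1$ is $\m C(\bs\Delta\m A)^i\bs\Delta\m B$. Set $w=1$, and write $\bs\Gamma(z)=\bs\Delta\m A$ and $\m g_i(z)=\bs\Gamma^i\bs\Delta\m B$. Then
\begin{equation*}
\m C\m g_i=\m 0\ \ (i<K-1),\qquad \m C\m g_{K-1}=(1,z,\dots,z^K)^\top .
\end{equation*}
For $0\le j\le K$, let $h_j(k)$ be the rank of the $\FF$-linear map
\begin{equation*}
\m f\mapsto(\m f\m g_0,\dots,\m f\m g_{K-1-j})
\end{equation*}
on polynomial rows $\m f(z)$ of degree less than $k$. In particular, $h_K\equiv0$ and $h_0(1)\le m+n$.

Fix $j$ and let $\mathcal I_k$ be the image of this map. For $k\ge1$ we have $\mathcal I_{k+1}=\mathcal I_k+z\mathcal I_k$ and $z\mathcal I_{k-1}\subseteq\mathcal I_k\cap z\mathcal I_k$. Hence $h_j$ is concave. Since $h_j(0)=0$, the ratio $h_j(k)/k$ is nonincreasing.

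For $j\le K-1$, the $K+1$ rows of $\m C\bs\Gamma^j$ have degree at most $j$. They annihilate $\m g_0,\dots,\m g_{K-2-j}$, and their products with $\m g_{K-1-j}$ are linearly independent. Thus $h_j(j+1)\ge h_{j+1}(j+1)+K+1$, and so
\begin{equation*}
\frac{h_j(j+1)}{j+1}\ge\frac{h_{j+1}(j+2)}{j+2}+\frac{K+1}{j+1}.
\end{equation*}
Summing over $j=0,\dots,K-1$ proves~\eqref{eq:origin}. \hfill$\square$

\end{document}
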